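# A SHORT CONVERGENCE PROOF FOR GRADIENT METHODS IN PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

### Abstract

Mahony, Helmke and Moore proved that, for any symmetric matrix, each solution of Oja's flow on the Stiefel manifold has a limit, and that almost every solution tends exponentially fast to a basis of a maximal eigenspace. An elementary proof of their theorem is given. It rests on a one-line residual estimate, applied column by column, and on the derivative of one determinant. The same estimate yields their convergence theorem for the Rayleigh gradient algorithm, with a stronger conclusion. The argument is compared with earlier proofs.

### 1. Introduction

Given a real symmetric $n\times n$ matrix $N$, principal component analysis asks for an invariant subspace belonging to its $p$ largest eigenvalues. Oja [12] proposed to find one by following the differential equation $\dot X=(I_n-XX^\top)NX$. The main theorem of Mahony, Helmke and Moore [10, Theorem 2.1] identifies this equation as a gradient flow on the Stiefel manifold and determines its limiting behaviour, with no hypothesis on the spectrum of $N$. The difficulty is that equilibria occur in continuous families. A Lyapunov argument alone therefore gives neither a limit point nor a rate.

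Three ways around this difficulty are in use. The proof in [10] shows that the cost is a Morse–Bott function and appeals to the general theory of such flows [4]. Yan *et al.* [17] work with the explicit solution of an associated Riccati equation; see also Chen *et al.* [3] and, for recent short treatments under a spectral gap, Tsuzuki and Ohki [16] and Ohki [11]. Finally, the gradient inequality of Łojasiewicz [9] forces trajectories to have finite length. It gives an exponential rate when its exponent is $1/2$ (compare Polyak [14]), and Liu *et al.* [8] establish that exponent by a detailed study of the critical set.

In this paper the required gradient inequality is proved directly, on the whole manifold and with an explicit constant. Once $X^\top NX$ is diagonalised, each column of the gradient is the residual of a single vector, and a form of the Temple–Kato inequality [15, 5] applies to it. That inequality is classical, and Knyazev and Neymeyr [6] have used it to bound the gradient along the single-vector Rayleigh quotient flow. The determinant used below to identify the limit also has precedents as a measure of progress [13, 18]. The contribution here is the observation that these devices prove the whole theorem, for every $p$ and with no separate treatment of repeated eigenvalues or exceptional initial conditions. No result of the cited papers is assumed.

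Section 2 contains the complete proof of the main theorem. Section 3 derives its discrete-time companion [10, Theorem 3.2] from the same inequality. Section 4 compares the argument with the three earlier methods.

### 2. Continuous-time gradient flow

In this section the notation is fixed, the gradient inequality is proved, and the main theorem is deduced.

Let $N=N^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and corresponding orthonormal eigenvectors $v_1,\dots,v_n$, and let $1\le p\le n$. A *$p$-eigenspace* is a $p$-dimensional $N$-invariant subspace. It is *maximal* if the eigenvalues of $N$ on it are $\lambda_1,\dots,\lambda_p$. There may be many maximal $p$-eigenspaces. All matrix norms are Frobenius norms, and $[P,Q]=PQ-QP$. The Stiefel manifold and the generalised Rayleigh quotient are
$$\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}\mid X^\top X=I_p\},\qquad R_N(X)=\operatorname{tr}(X^\top NX).$$

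The tangent space at $X$ is the image of the map $L_X(\Omega,\Pi)=\Omega X-X\Pi$, where $\Omega$ and $\Pi$ are skew-symmetric of orders $n$ and $p$. Give these pairs the Frobenius inner product. The *normal metric* of [10] is the one for which $L_X$ is an isometry on $(\ker L_X)^\perp$. "Almost all" refers to its volume which, once normalised, is the unique $O(n)$-invariant probability measure on $\mathrm{St}(p,n)$.

For $X\in\mathrm{St}(p,n)$ write
$$A=X^\top NX,\qquad G=NX-XA,\qquad B=[N,XX^\top].$$
Multiplying out gives
$$X^\top G=0,\qquad G=BX,\qquad B=GX^\top-XG^\top. \tag{1}$$

Fix $\delta>0$ such that any two unequal eigenvalues of $N$ differ by at least $\delta$. Let $\Sigma$ be the finite set of sums of $p$ eigenvalues of $N$, with repetition allowed.

**LEMMA 2.1.** *For every $X\in\mathrm{St}(p,n)$,*
$$\delta\,\operatorname{dist}(R_N(X),\Sigma)\le 2\|G\|^2. \tag{2}$$

**PROOF.** Neither side changes when $X$ is replaced by $XQ$ with $Q\in O(p)$, so assume that $A$ is diagonal. Let $x=\sum_i c_iv_i$ be a column of $X$ and put $\theta=x^\top Nx$. The corresponding column of $G$ is $g=(N-\theta I_n)x$, which is orthogonal to $x$.

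Let $\lambda$ be an eigenvalue of $N$ nearest to $\theta$. Then $\|g\|^2=\sum_i(\lambda_i-\theta)^2c_i^2\ge(\theta-\lambda)^2$. Since each $|\lambda_i-\lambda|$ is either zero or at least $\delta$,
$$\delta|\theta-\lambda|\le\sum_i\delta|\lambda_i-\lambda|\,c_i^2\le\sum_i(\lambda_i-\lambda)^2c_i^2=\|g+(\theta-\lambda)x\|^2\le2\|g\|^2 .$$
Sum over the $p$ columns. The numbers $\theta$ add up to $R_N(X)$, and the numbers $\lambda$ add up to an element of $\Sigma$. ∎

**THEOREM 2.2** (Mahony, Helmke and Moore [10, Theorem 2.1]). *For every real symmetric $N$ and every $1\le p\le n$, the following hold.*

(i) *In the normal metric, $\operatorname{grad}R_N(X)=(I_n-XX^\top)NX=[N,XX^\top]X$.*

(ii) *A point $X$ is critical for $R_N$ if and only if $[XX^\top,N]=0$, and this happens if and only if its columns span a $p$-eigenspace.*

(iii) *For every $X_0\in\mathrm{St}(p,n)$, the solution of*
$$\dot X=(I_n-XX^\top)NX,\qquad X(0)=X_0, \tag{3}$$
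*exists in $\mathrm{St}(p,n)$ for all $t\in\mathbb R$, and there is a critical point $X_\infty$ with $\|X(t)-X_\infty\|=O(e^{-\delta t/2})$ as $t\to\infty$. For almost all $X_0$, the columns of $X_\infty$ span a maximal $p$-eigenspace.*

(iv) *For $p=1$, the solution of (3) is $x(t)=e^{tN}x_0/\|e^{tN}x_0\|$.*

**PROOF.** (i) Since $A$ is symmetric and $\Omega,\Pi$ are skew-symmetric,
$$DR_N|_X(\Omega X-X\Pi)=2\operatorname{tr}(XX^\top N\Omega)-2\operatorname{tr}(A\Pi)=\operatorname{tr}(B^\top\Omega). \tag{4}$$
The left side vanishes on $\ker L_X$, so $(B,0)\in(\ker L_X)^\perp$. The right side is therefore the normal inner product of $L_X(B,0)=G$ with $L_X(\Omega,\Pi)$, and the gradient is $G$.

(ii) By (1), $G=0$ if and only if $B=0$. Also $G=(I_n-XX^\top)NX$ vanishes exactly when $N$ maps the column space of $X$ into itself.

(iii) The vector field $G$ is smooth and tangent to a compact manifold, so solutions exist for all time. Put $r(t)=R_N(X(t))$. By (1) and (2),
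$$\dot r=2\operatorname{tr}(G^\top NX)=2\|\dot X\|^2\ge\delta\operatorname{dist}(r,\Sigma). \tag{5}$$
Thus $r$ increases to a finite limit $r_\infty$. This limit lies in $\Sigma$, since otherwise $\dot r$ would eventually exceed a positive constant. As $\Sigma$ is finite, $u=r_\infty-r$ equals $\operatorname{dist}(r,\Sigma)$ for large $t$. Then $\dot u\le-\delta u$, so $u=O(e^{-\delta t})$. By the Cauchy–Schwarz inequality and (5),
$$\int_t^{t+1}\|\dot X\|\,ds\le\Big(\int_t^{t+1}\|\dot X\|^2\,ds\Big)^{1/2}\le\sqrt{u(t)/2}=O(e^{-\delta t/2}).$$
Summing over $t,t+1,\dots$ shows that $X(t)$ converges to some $X_\infty$ at the stated rate. The limit is critical, because $G(X_\infty)=\lim_{t\to\infty}(X(t+1)-X(t))=0$.

To identify the limit, let $V=(v_1,\dots,v_p)$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $r_*=\operatorname{tr}\Lambda$. The square matrix $Y=V^\top X$ satisfies $\dot Y=\Lambda Y-YA$, so
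$$\frac{d}{dt}\det Y=\operatorname{tr}\big(\operatorname{adj}(Y)\,\dot Y\big)=(r_*-r)\det Y. \tag{6}$$
Hence $|\det Y(t)|\ge|\det Y(0)|\,e^{(r_*-r_\infty)t}$ for $t\ge0$. The left side is bounded, so $\det Y(0)\ne0$ forces $r_\infty\ge r_*$. But $r_\infty$ is the sum of the eigenvalues of $N$ on the $p$-eigenspace spanned by $X_\infty$, which must then be maximal.

The condition $\det Y(0)\neq0$ holds for almost all $X_0$. Indeed, if $Z$ is a standard Gaussian $n\times p$ matrix, then $X_0=Z(Z^\top Z)^{-1/2}$ has the invariant distribution, and $\det(V^\top X_0)$ vanishes only where the nonzero polynomial $\det(V^\top Z)$ does.

(iv) Let $y=e^{tN}x_0$ and $x=y/\|y\|$. Then $\frac{d}{dt}\|y\|=(x^\top Nx)\|y\|$, so $\dot x=Nx-(x^\top Nx)x$, which is (3). ∎

**REMARK 2.3.** Part (iii) gives an exponential rate for every initial condition, whereas [10] asserts it for almost all. The order of the bracket in (i) is the one obtained in the proof in [10]; it is reversed in equation (6) of that paper.

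### 3. The gradient ascent algorithm

In this section Lemma 2.1 is applied to the *Rayleigh gradient algorithm* of [10],
$$X_{k+1}=e^{\alpha_kB_k}X_k,\qquad \alpha_k=\frac{\|B_k\|^2}{2\sqrt p\,\|NB_k^2\|}. \tag{7}$$
Here $B_k$, $G_k$ and $r_k$ denote the values of $B$, $G$ and $R_N$ at $X_k$, and $X_{k+1}=X_k$ when $B_k=0$. The form of the time-step is discussed in Remark 3.3. The following estimate takes the place of the identity $\dot r=2\|G\|^2$. As in [10], it comes from Taylor's formula. The computation is shortened by representing a subspace by its reflection, as in Lai *et al.* [7].

**LEMMA 3.1.** *If $B_k\neq0$, then $\alpha_k$ is well defined, $\alpha_k\ge1/(2\sqrt p\,\|N\|)$, and*
$$r_{k+1}-r_k\ge\tfrac12\alpha_k\|G_k\|^2. \tag{8}$$

**PROOF.** Drop the index $k$. By (1), $\|B\|^2=2\|G\|^2$, the rank of $B$ is at most $2p$, and the orthogonal matrix $S=2XX^\top-I_n$ satisfies $SB=-BS$. Hence
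$$f(\tau):=R_N(e^{\tau B}X)=\tfrac12\operatorname{tr}N+\tfrac12\operatorname{tr}(Ne^{2\tau B}S).$$
By (4), $f'(0)=\|B\|^2$. The singular value decomposition gives $|\operatorname{tr}(MU)|\le\sqrt{\operatorname{rank}M}\,\|M\|$ for orthogonal $U$, so
$$|f''(\tau)|=2\,|\operatorname{tr}(NB^2e^{2\tau B}S)|\le2\sqrt{2p}\,\|NB^2\|.$$
Therefore $f(\tau)-f(0)\ge\tau\|B\|^2-\sqrt{2p}\,\tau^2\|NB^2\|$. Since $f$ is bounded, $NB^2\ne0$. At $\tau=\alpha$ the right side equals $(2-\sqrt2)\,\alpha\|G\|^2$, which gives (8). The lower bound on $\alpha$ follows from $\|NB^2\|\le\|N\|\|B\|^2$. ∎

**THEOREM 3.2** (compare [10, Theorem 3.2]). *For every real symmetric $N$ and every $1\le p\le n$, the following hold.*

(i) *The recursion (7) maps $\mathrm{St}(p,n)$ into itself.*

(ii) *Its fixed points are the critical points of $R_N$, that is, the orthonormal bases of $p$-eigenspaces.*

(iii) *Unless $X_k$ is a fixed point, $r_{k+1}>r_k$.*

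(iv) *Every sequence of iterates converges, at a geometric rate, to a single critical point.*

(v) *The set of maximisers of $R_N$ consists of the orthonormal bases of maximal $p$-eigenspaces and is asymptotically stable. Every other critical level set $\{G=0,\ R_N=c\}$ is unstable.*

**PROOF.** Part (i) holds because $B_k$ is skew-symmetric. Parts (ii) and (iii) follow from (8) and Theorem 2.2(ii).

For (iv), assume that no iterate is fixed. Then $r_k$ increases strictly to a limit $r_\infty$. Lemma 3.1 gives $G_k\to0$, so $r_\infty\in\Sigma$ by (2). For large $k$ the positive number $u_k=r_\infty-r_k$ equals $\operatorname{dist}(r_k,\Sigma)$, and (8) and (2) give
$$u_k\ge u_k-u_{k+1}\ge\tfrac12\alpha_k\|G_k\|^2\ge\tfrac14\delta\alpha_ku_k .$$
Since $\alpha_k$ is bounded away from zero, $u_k$ decays geometrically. The same chain shows that $\alpha_k\le4/\delta$. The curve $e^{\tau B_k}X_k$ has constant speed $\|G_k\|$, so
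$$\|X_{k+1}-X_k\|^2\le\alpha_k^2\|G_k\|^2\le8u_k/\delta .$$
Thus $X_k$ converges geometrically, and its limit is critical because $G_k\to0$.

For (v), maximisers are critical, so by (ii) they are the orthonormal bases of maximal $p$-eigenspaces, and the maximum is $r_*$. The sets $\{R_N>r_*-\varepsilon\}$ are forward invariant and, by compactness, form a neighbourhood base of the set of maximisers. For small $\varepsilon$ they contain no other critical points, since all critical values lie in $\Sigma$. With (iv), this proves asymptotic stability.

Now let $X$ be critical with value $c<r_*$. There are unit eigenvectors $v$ in its column space and $w$ orthogonal to that space whose eigenvalues satisfy $\mu<\nu$, respectively. Rotating $X$ through a small angle $\varphi\ne0$ in the plane of $v$ and $w$ raises $R_N$ by $(\nu-\mu)\sin^2\varphi$. The iteration started there has $r_\infty\ge c'$, where $c'$ is the least element of $\Sigma$ above $c$. It therefore leaves the fixed neighbourhood $\{R_N<(c+c')/2\}$ of the critical level set, however small $\varphi$ is. ∎

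**REMARK 3.3.** Part (iv) is asserted in [10] only as convergence to a critical level set. The passage from a gradient inequality to convergence of iterates is a standard one [1, 8].

The square in the denominator of the time-step [10, (13)] must be read inside the norm, as in (7). With $\|NB_k\|^2$ in its place the theorem would be false. For $N=\operatorname{diag}(1/(2\pi),0)$, that step sends the noncritical point $x=(1,1)^\top/\sqrt2$ to $-x$ and back again.

### 4. Comparison with earlier proofs

In this section the proof of Theorem 2.2(iii), which is the substantial part of the theorem, is set against the earlier methods.

**4.1. The Morse–Bott method.** The proof in [10] starts from LaSalle's principle and quotes the fact that the critical sets are submanifolds. It computes their tangent spaces, matches these with the kernel of the Hessian, and then quotes a convergence theorem for Morse–Bott flows from [4]. All of these steps are replaced here by (2) and the two scalar relations (5) and (6).

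**4.2. The Riccati method.** This method rests on the fact that $X(t)$ and $e^{tN}X_0$ have the same column space. In its shortest form ([16, Theorem 12], [11, Section II-A and Remark 1]) that space is written as a graph over the dominant eigenspace, and the graph coordinate is solved for explicitly. Its convergence is transferred to the projector $XX^\top$, then to $\dot X$, and finally to $X$.

Those papers allow nonsymmetric matrices, but their convergence to a point assumes, in the present notation, that $\lambda_p>\lambda_{p+1}$ and $\det(V^\top X_0)\ne0$. The full theorem can be reached in this way by adding an echelon reduction of $X_0$, which selects a chart suited to each initial condition. The proof in Section 2 needs no solution formula, chart or normal form, and it estimates $X$ itself. It also carries over to (7), for which the solution formula is unavailable.

**4.3. The Łojasiewicz method.** The general inequality for analytic functions [9] is a deep result and does not supply the exponent. Liu *et al.* [8, Theorem 1] obtain the exponent $1/2$ near the critical set for the wider class of costs $\operatorname{tr}(X^\top NXD)$, with $D$ symmetric. They parametrise the critical set and bound the distance to it in a chain of estimates [8, Propositions 4–7]. The exponential rates of Alimisis and Vandereycken [2] concern the optimal subspace and require a spectral gap.

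Lemma 2.1 measures the distance from the number $R_N(X)$ to a finite set of numbers. No nearby critical point has to be found, so the geometry of the critical set never enters the proof.
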